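\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Wc}{W^{\mathsf{c}}}
\newcommand{\EW}{\mathcal{E}^{W}}
\newcommand{\EWstar}{\mathcal{E}^{W*}}
\newcommand{\EWplus}{\mathcal{E}^{W+}}
\newcommand{\AW}{\mathcal{A}^{W}}
\newcommand{\BW}{\mathcal{B}^{W}}
\newcommand{\BmW}{\mathcal{B}^{-W}}
\newcommand{\CW}{\mathcal{C}^{W}}
\newcommand{\KW}{\mathcal{K}^{W}}
\newcommand{\SW}{\mathfrak{S}^{W}}
\newcommand{\cl}[1]{\overline{#1}}
\newcommand{\dsep}{\mathrel{{\perp\!\!\!\perp}_{d}}}
\newcommand{\tsep}{\mathrel{{\perp\!\!\!\perp}_{t}}}

\title{Topological Conditional Separation\\ by Means of Saturated Subsets}
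\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
De~Lara, Chancelier and Heymann proved that d-separation coincides with their
topological conditional separation on every directed graph, cycles and
infinitely many vertices being allowed. We give a short proof of this theorem,
in which a minimality argument replaces their computation with binary relations.
The same argument yields their characterization by a splitting of the
conditioning set.
\end{abstract}

\section{Introduction}

Pearl's d-separation~\cite{Pearl} is the standard tool for reading conditional
independence off a causal graph. In three companion
papers~\cite{CDH,DCH,HDC}, Chancelier, De~Lara and Heymann express it as a
binary relation on an arbitrary directed graph, and propose a topological
alternative, the t-separation. Given a conditioning set~$W$, each
vertex~$\gamma$ is enlarged into a subset~$\SW\gamma$, and two vertices are
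t-separated when their enlargements have disjoint closures. The main theorem
of~\cite{DCH} (Theorem~5 there) asserts that the two separations agree
outside~$W$. Its proof, the only one we know of, expands a product of four
relations and reduces the resulting terms with four identities quoted
from~\cite{CDH}. A separate and longer argument characterizes t-separation by
a splitting of~$W$ \cite[Proposition~6]{DCH}.

We deduce both results from one observation. Let $S^\perp$ be the set of
vertices whose closure misses that of~$S$, and call $S$ \emph{saturated} if
$W\subset S\cup S^\perp$. Since $S\subset S^{\perp\perp}$, the set $S^\perp$ is
saturated whenever $S$ is. Now, the definitions say that $\SW\gamma$ is the
smallest saturated subset containing~$\gamma$, that d-separation means
$\lambda\in(\SW\gamma)^\perp$, and that t-separation means
$\SW\lambda\subset(\SW\gamma)^\perp$. The last two conditions are equivalent by
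minimality of~$\SW\lambda$. Our proofs borrow definitions
from~\cite{CDH,DCH}, but no result.

Several ingredients have antecedents. The elementary case
distinction~\eqref{eq:table} below, which we prove again, is the first identity
of \cite[Appendix~B]{DCH}, and \cite[Lemmas~7 and~8]{DCH} already relate
cousinhood to intersecting closures. The mapping $S\mapsto S^\perp$ is a
polarity in the sense of Birkhoff \cite[Chapter~V]{Birkhoff}. On finite acyclic
graphs, d-separation has been reduced to ordinary separation in a graph built on
an ancestral set by Lauritzen, Dawid, Larsen and Leimer~\cite{LDLL}; see also
the pruning test in \cite[Chapter~4]{Darwiche} and the formulation by a
partition used in \cite[\S3.5]{HLP}. Also on such graphs, the semantic
separation of Zhang et al.\ \cite[Definitions~3.2 and~3.3]{Zhang} propagates a
perturbation through conditioning vertices that share an ``unblocked ancestor'',
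and this is the step under which our saturated subsets are stable.

Sect.~\ref{sec:saturated} sets up the topology and introduces saturated subsets.
Sect.~\ref{sec:equivalence} proves the theorem, and then the characterization
by splittings. Appendix~\ref{sec:walks}, on which these proofs do not depend,
shows that the theorem also holds when d-separation is defined by blocked walks.

\section{Saturated subsets of a graph}
\label{sec:saturated}

We fix notation in~\S\ref{sec:background}, and we define saturated subsets
in~\S\ref{sec:orthogonal}.

\subsection{Background on binary relations and closures}
\label{sec:background}

For a binary relation $\R$ on a set~$\V$, we write $\R^{-1}$ for its converse,
$\R^+$ for its transitive closure and $\R^*$ for its reflexive and transitive
closure. Composition is written by juxtaposition: $x\,\R\R'\,y$ when
$x\,\R\,z$ and $z\,\R'\,y$ for some~$z$. For $S\subset\V$, we set
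\[
  \R S=\{x\in\V \mid x\,\R\,y \text{ for some } y\in S\},
  \qquad
  \Delta_S=\{(x,x)\mid x\in S\},
  \qquad
  \Delta=\Delta_\V ,
\]
and we omit the braces around singletons.

Throughout, $(\V,\E)$ is a graph, where $\V$ is any set and
$\E\subset\V\times\V$ is any relation, and $W\subset\V$ is any subset, with
complement~$\Wc$. An edge $(x,y)\in\E$ has \emph{tail}~$x$ and \emph{head}~$y$.
The relation $\EW=\Delta_{\Wc}\E$ consists of the edges whose tail is not
in~$W$, and we abbreviate $\EWplus=(\EW)^+$ and $\EWstar=(\EW)^*$.

In the Alexandrov topology used in~\cite{DCH}, a subset is open when no edge
of~$\EW$ leaves it. Hence, a subset~$F$ is closed when $\EW F\subset F$, and the
smallest closed subset that contains $S\subset\V$ is
\begin{equation}
  \cl{S}=\EWstar S=\bigcup_{x\in S}\cl{x} .
  \label{eq:closure}
\end{equation}

\subsection{Orthogonal of a saturated subset}
\label{sec:orthogonal}

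\begin{definition}
  Two vertices $x$ and $y$ \emph{touch} if $\cl{x}\cap\cl{y}\neq\emptyset$.
  The \emph{orthogonal}~$S^\perp$ of a subset $S\subset\V$ is the set of
  vertices that touch no element of~$S$. The subset~$S$ is \emph{saturated} if
  $W\subset S\cup S^\perp$, that is, if every vertex of~$W$ that touches an
  element of~$S$ belongs to~$S$.
\end{definition}

By~\eqref{eq:closure}, any two subsets $S,T\subset\V$ satisfy
\begin{equation}
  T\subset S^\perp
  \iff \cl{S}\cap\cl{T}=\emptyset
  \iff S\subset T^\perp .
  \label{eq:polarity}
\end{equation}

\begin{proposition}
  \label{pr:orthogonal}
  If $S\subset\V$ is saturated, then so is $S^\perp$.
\end{proposition}

\begin{proof}
  Taking $T=S^\perp$ in~\eqref{eq:polarity} gives $S\subset S^{\perp\perp}$,
  hence $W\subset S\cup S^\perp\subset S^\perp\cup S^{\perp\perp}$.
\end{proof}

\section{Equivalence of the two separations}
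\label{sec:equivalence}

We treat pairs of vertices in~\S\ref{sec:vertices}, and pairs of subsets
in~\S\ref{sec:subsets}.

\subsection{Separation between vertices}
\label{sec:vertices}

\begin{definition}[{\cite[Definitions~2 and~4]{DCH}}]
  The conditional ascendent, common cause, cousinhood and active relations are,
  respectively,
  \begin{subequations}
    \begin{align}
      \BW &= \E\EWstar , \quad\text{with converse denoted by } \BmW ,
      \\
      \KW &= \BmW\Delta_{\Wc}\BW = (\EWplus)^{-1}\EWplus ,
      \\
      \CW &= (\Delta_W\KW\Delta_W)^+\cup\Delta_W ,
      \label{eq:C}
      \\
      \AW &= \Delta\cup\BW\cup\BmW\cup\KW
             \cup(\BW\cup\KW)\,\CW(\BmW\cup\KW) .
      \label{eq:A}
      \intertext{The relation that enlarges vertices is}
      \SW &= \Delta\cup\CW(\BmW\cup\KW) .
      \label{eq:S}
    \end{align}
  \end{subequations}
\end{definition}

These formulas show that $\KW$, hence $\CW$, hence $\AW$ are symmetric.

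\begin{definition}[{\cite[Definitions~3 and~4]{DCH}}]
  The \emph{d-separation} and the \emph{t-separation} of two vertices
  $\gamma,\lambda\in\V$ are defined by
  \begin{align*}
    \gamma\dsep\lambda\mid W &\iff \neg(\gamma\,\AW\lambda) ,
    \\
    \gamma\tsep\lambda\mid W &\iff
      \cl{\SW\gamma}\cap\cl{\SW\lambda}=\emptyset .
  \end{align*}
\end{definition}

\begin{theorem}[{\cite[Theorem~5]{DCH}}]
  \label{th:main}
  For every graph $(\V,\E)$, every subset $W\subset\V$ and all vertices
  $\gamma,\lambda\in\Wc$,
  \[
    \gamma\dsep\lambda\mid W \iff \gamma\tsep\lambda\mid W .
  \]
\end{theorem}

\begin{proof}
  By Item~\ref{it:smallest} of Lemma~\ref{le:reading} just below, $\SW\gamma$ is
  saturated. By Proposition~\ref{pr:orthogonal}, so is $(\SW\gamma)^\perp$.
  Therefore,
  \begin{align*}
    \gamma\dsep\lambda\mid W
    &\iff \lambda\in(\SW\gamma)^\perp
    &&\text{(Lemma~\ref{le:reading}, Item~\ref{it:active}, and symmetry of $\AW$)}
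    \\
    &\iff \SW\lambda\subset(\SW\gamma)^\perp
    &&\text{(Lemma~\ref{le:reading}, Item~\ref{it:smallest}, with $\Gamma=\{\lambda\}$)}
    \\
    &\iff \gamma\tsep\lambda\mid W
    &&\text{(by~\eqref{eq:polarity})}. \qedhere
  \end{align*}
\end{proof}

It remains to read the definitions of $\SW$ and $\AW$ in terms of touching
vertices.

\begin{lemma}
  \label{le:reading}
  Let $\Gamma\subset\Wc$.
  \begin{enumerate}
  \item \label{it:smallest}
    The set $\SW\Gamma$ is the smallest saturated subset that contains~$\Gamma$.
  \item \label{it:active}
    A vertex $\lambda\in\Wc$ touches an element of $\SW\Gamma$ if and only if
    $\lambda\in\AW\Gamma$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  As $\cl{x}=\{x\}\cup\EWplus x$, two vertices $x$ and $y$ touch if and only if
  $x=y$, or $x\,\EWplus y$, or $y\,\EWplus x$, or $x\,\KW y$. Since
  $\EWplus=\Delta_{\Wc}\BW$, this means that $(x,y)$ belongs to the relation
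  shown in the following table:
  \begin{equation}
    \renewcommand{\arraystretch}{1.3}
    \begin{array}{c|cc}
      & y\in\Wc & y\in W \\ \hline
      x\in W  & \BmW\cup\KW & \Delta\cup\KW \\
      x\in\Wc & \quad\Delta\cup\BW\cup\BmW\cup\KW\quad & \BW\cup\KW
    \end{array}
    \label{eq:table}
  \end{equation}

  \noindent$\bullet$ (Item~\ref{it:smallest}).
  By the first row and~\eqref{eq:C}, the set $W\cap(\BmW\cup\KW)\Gamma$ consists
  of the vertices of~$W$ that touch an element of~$\Gamma$, and $\CW$ is the
  transitive closure of the touching relation restricted to~$W$. Thus,
  by~\eqref{eq:S}, $\SW\Gamma$ is the set of last terms of the sequences
  \begin{equation}
    x_0\in\Gamma, \quad x_1,\dots,x_n\in W \quad (n\geq 0),
    \quad\text{in which consecutive terms touch.}
    \label{eq:chain}
  \end{equation}
  This set contains~$\Gamma$. It is saturated, because such a sequence can be
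  extended by any vertex of~$W$ that touches its last term. By induction
  on~$n$, it lies in every saturated subset that contains~$\Gamma$.

  \medskip
  \noindent$\bullet$ (Item~\ref{it:active}).
  The set $\SW\Gamma$ is the union of $\Gamma\subset\Wc$ and of
  $\CW(\BmW\cup\KW)\Gamma\subset W$. By the second row, $\lambda$ touches one of
  its elements if and only if $\lambda$ belongs to
  \[
    (\Delta\cup\BW\cup\BmW\cup\KW)\Gamma
    \;\cup\;(\BW\cup\KW)\,\CW(\BmW\cup\KW)\Gamma ,
  \]
  which is $\AW\Gamma$ by~\eqref{eq:A}.
\end{proof}

\subsection{Separation between subsets}
\label{sec:subsets}

The next statement is \cite[Proposition~6]{DCH}, without the assumption made
there that $\Gamma\cap\Lambda=\emptyset$ (which either item implies).

\begin{proposition}
  \label{pr:splitting}
  For any subsets $\Gamma,\Lambda\subset\Wc$, the two conditions below are
  equivalent.
  \begin{enumerate}
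  \item \label{it:pairs}
    We have $\gamma\tsep\lambda\mid W$ for all $\gamma\in\Gamma$ and
    $\lambda\in\Lambda$.
  \item \label{it:split}
    The set $W$ is the union of two disjoint, possibly empty, subsets
    $W_\Gamma$ and $W_\Lambda$ such that
    $\cl{\Gamma\cup W_\Gamma}\cap\cl{\Lambda\cup W_\Lambda}=\emptyset$.
  \end{enumerate}
\end{proposition}

\begin{proof}
  By~\eqref{eq:closure}, Item~\ref{it:pairs} says that $\SW\Gamma$ and
  $\SW\Lambda$ have disjoint closures.

  \medskip
  \noindent$\bullet$ (Item~\ref{it:pairs} $\implies$ Item~\ref{it:split}).
  Set $S=\SW\Gamma$, $W_\Gamma=W\cap S$ and $W_\Lambda=W\setminus S$. We have
  $\Lambda\subset\SW\Lambda\subset S^\perp$ by~\eqref{eq:polarity}, and
  $W_\Lambda\subset S^\perp$ because $S$ is saturated (Lemma~\ref{le:reading}).
  So $\Gamma\cup W_\Gamma\subset S$ and $\Lambda\cup W_\Lambda\subset S^\perp$
  have disjoint closures.

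  \medskip
  \noindent$\bullet$ (Item~\ref{it:split} $\implies$ Item~\ref{it:pairs}).
  The subsets $S=\Gamma\cup W_\Gamma$ and $T=\Lambda\cup W_\Lambda$ cover~$W$,
  and each lies in the orthogonal of the other by~\eqref{eq:polarity}. So both
  are saturated, and Lemma~\ref{le:reading} gives $\SW\Gamma\subset S$ and
  $\SW\Lambda\subset T$. Hence, $\SW\Gamma$ and $\SW\Lambda$ have disjoint
  closures.
\end{proof}

\section{Conclusion}

The d-separation enlarges one of the two vertices, whereas the t-separation
enlarges both. The second enlargement makes no difference, because the
orthogonal of a saturated subset is saturated, a fact that uses only the
symmetry of the touching relation. The graph enters the proof through
table~\eqref{eq:table} alone, and the product
$(\SW)^{-1}(\EWstar)^{-1}\EWstar\SW$, on which the proof in~\cite{DCH} rests,
never has to be computed.

Saturation also explains the splitting. The construction in~\cite{DCH} starts
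from $W\cap\SW\Gamma$ and $W\cap\SW\Lambda$, and then examines the remaining
cousinhood classes one by one. The proof of Proposition~\ref{pr:splitting} shows
that they can all be put on the same side.

\appendix

\section{Additional material on active walks}
\label{sec:walks}

In~\cite{DCH}, as above, d-separation is defined by means of~$\AW$. This agrees
with Pearl's definition by \cite[Theorem~4]{CDH}. For vertices outside~$W$,
which are those of Theorem~\ref{th:main}, we recover this agreement from
Lemma~\ref{le:reading}. The second half of the proof follows the classical
reduction to an ancestral set~\cite{LDLL,Darwiche}.

A \emph{walk} is a sequence $v_0,\dots,v_m$ of vertices ($m\geq0$, repetitions
allowed), together with the choice, for each step, of an edge of~$\E$, either
$v_{i-1}\to v_i$ or $v_{i-1}\leftarrow v_i$. An occurrence~$v_i$, with $0<i<m$,
is a \emph{collider} if both adjacent arrows point to it, and a
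\emph{noncollider} otherwise. Following \cite[Definition~1]{CDH}, the walk is
\emph{active} if its colliders lie in~$\E^*W$ and its noncolliders lie in~$\Wc$.

\begin{proposition}
  Two vertices $\gamma,\lambda\in\Wc$ are joined by an active walk if and only
  if $\gamma\,\AW\lambda$.
\end{proposition}

\begin{proof}
  Suppose that $\gamma\,\AW\lambda$. By Lemma~\ref{le:reading}
  and~\eqref{eq:chain}, there is a sequence
  $\gamma=x_0,x_1,\dots,x_n,x_{n+1}=\lambda$ in which consecutive terms touch
  and $x_1,\dots,x_n\in W$. A vertex $z_i\in\cl{x_i}\cap\cl{x_{i+1}}$ provides a
  walk $x_i\leftarrow\cdots\leftarrow z_i\to\cdots\to x_{i+1}$ with edges
  in~$\EW$, where either half may have length zero. Concatenate these walks.
  A collider can only occur at a junction $x_1,\dots,x_n$, hence lies in~$W$.
  A noncollider is the tail of an edge of~$\EW$, hence lies in~$\Wc$. So the
  walk is active.

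  Suppose now that $\neg(\gamma\,\AW\lambda)$, and let $F$ and $G$ be the
  closures of $\SW\gamma$ and $(\SW\gamma)^\perp$. They are disjoint
  by~\eqref{eq:polarity}, and Lemma~\ref{le:reading} gives $\gamma\in F$,
  $\lambda\in G$ and $W\subset F\cup G$. Being closed and containing~$W$, the
  set $F\cup G$ contains the tail of every edge of~$\E$ whose head it contains.
  Hence, it contains $\E^*(W\cup\{\gamma,\lambda\})$.

  Assume that an active walk joins $\gamma$ to~$\lambda$. From any of its
  vertices, following arrows along the walk leads to a collider or to an end of
  the walk. So all its vertices lie in
  $\E^*(W\cup\{\gamma,\lambda\})\subset F\cup G$, and one of its edges has an
  endpoint in~$F$ and the other in~$G$. The tail of this edge is $\gamma$,
  $\lambda$ or a noncollider, so the edge belongs to~$\EW$. Then, whichever of
  the closed sets $F$ and $G$ contains its head also contains its tail, which
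  contradicts $F\cap G=\emptyset$.
\end{proof}

\end{document}
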